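\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{Competing Narratives and Polarization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eliaz and Spiegler (2018) argue that competition between hopeful causal
narratives sustains exactly two policies, one on each side of the public's
ideal point. This note derives the result from a short induction and a
comparison of two concave functions. The assumptions are those on which the
original proof relies: perfect causal graphs, a strictly convex cost, an
interior ideal point, and a feasible narrative in favor of each action. The
last assumption is also necessary, and an example shows that it does not
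follow from the original paper's formal richness condition. The same method
reduces perfect graphs to causal chains without junction trees, provided that
the chain's variables may take more than two values. With binary variables,
that reduction is false.
\end{abstract}

\section{Introduction}

A public that agrees on its goals and on the facts can still disagree about
policy. Suppose that tax cuts tend to coincide with high stock prices, and
that high stock prices tend to coincide with growth. A voter who reads these
two facts through the story
\[
\text{tax policy}\ \rightarrow\ \text{stock prices}\ \rightarrow\ \text{growth}
\]
will conclude that tax cuts promote growth, even if the two are independent.
A story with another middle variable may suggest the opposite.

Eliaz and Spiegler (2018), henceforth ES, represent such stories by directed
acyclic graphs (DAGs) and let the public adopt the story and policy that
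promise the most. Their central equilibrium result (Proposition 3) concerns
\emph{polarization}. When the feasible DAGs are perfect and can be used to
favor either action, every equilibrium involves exactly two policies, which
lie on opposite sides of the public's ideal point.

The purpose of this note is to give a short, self-contained proof. Under a
perfect DAG, the outcome that a narrative promises is an affine function of
the policy, and all these functions agree at the status quo. Subtract a
strictly convex cost from the two with the most extreme slopes. The result is
two concave functions that peak at different policies and cross at the status
quo. Only the peaks can be optimal, and the crossing point cannot be. Since
the status quo is an average of optimal policies, both peaks must be used.

The hypotheses require some care. The proof in ES relies on a strictly convex
cost, an interior ideal point, and the availability of narratives that favor
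each action. ES deduce the last property from a formal condition that they
call richness. That deduction is invalid, and Section 3 gives a counterexample
to their proposition as literally worded. Proposition \ref{polar} proves their
full conclusion under the property itself and shows that the property is
necessary. It also covers the boundary case in which one of the two policies
is the ideal point.

The other general structural result in ES (Proposition 2) replaces a perfect
DAG with a single causal chain. The identity behind my first lemma gives a
short proof of this result too, if the intermediate variables of the chain may
take any finite number of values. ES assert that binary variables suffice. I
show that they do not, however long the chain.\medskip

\noindent\textit{Related literature}

\noindent The model and the polarization result are due to ES, who build on
Spiegler (2016). So are two ingredients of the proof below: rewriting utility
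around the status quo, and noticing that only extreme narratives matter. What
I add is the comparison that removes their case analysis. All my statements
about ES refer to the 2018 preprint. A revised version appeared as Eliaz and
Spiegler (2020). As I recall, it states polarization with weak inequalities,
so I claim no novelty for that form. I have not been able to compare its
proofs with the ones given here.

Lemma \ref{clique} is known (Spiegler (2017); see Cowell et al.\ (1999) for
the underlying theory), and I prove it so that nothing is imported. Eliaz,
Spiegler and Weiss (2019) use junction trees to reduce perfect DAGs to chains
in a Gaussian setting. They also show that binary chains with \emph{uniform}
marginals can generate only limited false correlation. That result suggested
Proposition \ref{binary}, which needs a bound for arbitrary intermediate
marginals. Ambuehl, Bhui and Thysen (2026) survey the wider literature.

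\section{The Model}

There are $n>2$ binary variables $x_1,\dots,x_n$. The first is the action $a$
and the last is the consequence $y$. Fix $\mu\in(0,1)$ and a finite set $Q$ of
full-support conditional distributions $q(x_2,\dots,x_{n-1}\mid a,y)$. Given an
action frequency $\alpha\in(0,1)$, each $q\in Q$ defines a joint distribution
$p$ in which $a$ and $y$ are independent, $p(a=1)=\alpha$ and $p(y=1)=\mu$.

Let $\mathcal R$ be a family of DAGs. Each $R\in\mathcal R$ has a node set $N$
with $\{1,n\}\subseteq N\subseteq\{1,\dots,n\}$ and has no directed path from
$n$ to $1$. Write $R(i)$ for the set of parents of node $i$, and $x_K$ for the
tuple $(x_i)_{i\in K}$.\medskip

\noindent\textit{Narratives and their slopes}

\noindent A \emph{narrative} at $\alpha$ is a pair $s=(p,R)$, with $p$ as above
and $R\in\mathcal R$. It generates the belief
\begin{equation}
p_R(x_N)=\prod_{i\in N}p(x_i\mid x_{R(i)}).  \label{factor}
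\end{equation}
Its \emph{slope} is the effect that it attributes to the action:
\[
b(s)=p_R(y=1\mid a=1)-p_R(y=1\mid a=0).
\]
A positive slope favors $a=1$, and a negative slope favors $a=0$.\medskip

\noindent\textit{Policies and equilibrium}

\noindent A \emph{policy} $d\in D=[\varepsilon,1-\varepsilon]$ is a proposed
frequency of $a=1$, where $\varepsilon>0$ is small. The public has an ideal
point $d^*\in D$ and a convex cost function $C:\mathbb R\to\mathbb R$ with
$C(0)=C'(0)=0$.\footnote{ES also take $C$ to be symmetric. The proofs do not
need this, and the examples satisfy it.} Its anticipatory utility is
\[
U(s,d\mid\alpha)=d\,p_R(y=1\mid a=1)+(1-d)\,p_R(y=1\mid a=0)-C(d-d^*).
\]

\begin{definition}
An equilibrium is a frequency $\alpha$ together with a distribution $\sigma$
over pairs $(s,d)$, such that every pair in the support of $\sigma$ maximizes
$U(\cdot,\cdot\mid\alpha)$ and the mean of $d$ under $\sigma$ is $\alpha$.
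\end{definition}

I say that $\sigma$ \emph{uses} the policies in the support of its marginal
on $D$.

Following ES, a narrative has \emph{no status-quo distortion} (NSQD) if
$\sum_a p(a)\,p_R(y=1\mid a)=\mu$. Equivalently,
\begin{equation}
p_R(y=1\mid a)=\mu+b(s)(a-\alpha).  \label{nsqd}
\end{equation}
For such a narrative $U(s,d\mid\alpha)=f_{b(s)}(d)$, where
\begin{equation}
f_b(d)=\mu+b(d-\alpha)-C(d-d^*).  \label{f}
\end{equation}

\section{An Example: One-Sided Narratives}

ES call $(Q,\mathcal R)$ \emph{rich} if some narrative has nonzero slope at
every $\alpha$, and $Q$ contains the mirror image $q(\cdot\mid 1-a,y)$ of each
of its elements $q(\cdot\mid a,y)$. The condition is meant to guarantee slopes
of both signs. However, mirroring turns a slope $b$ at $\alpha$ into a slope
$-b$ at $1-\alpha$, which is in general a different frequency. The following
example exploits this gap and previews the general argument.

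\begin{claim}
Let $n=3$ and $\mathcal R=\{a\to y,\ a\to x_2\to y\}$. There is a rich
specification, with quadratic cost and interior $d^*$, that has an equilibrium
in which no policy below $d^*$ is used.
\end{claim}

\begin{proof}
Let $\mu=\frac12$ and $\varepsilon<0.2$. Let $Q$ consist of the following $q$
and its mirror image:
\[
\begin{array}{c|cccc}
(a,y) & (1,1) & (1,0) & (0,1) & (0,0)\\ \hline
q(x_2=1\mid a,y) & 3/4 & 1/4 & 1/4 & 1/2
\end{array}
\]
Both DAGs satisfy NSQD, by the law of total probability. The DAG $a\to y$ has
slope zero, and $a\to x_2\to y$ has slope
\[
\bigl[p(x_2=1\mid a=1)-p(x_2=1\mid a=0)\bigr]\cdot
\frac{\operatorname{Cov}(x_2,y)}{\operatorname{Var}(x_2)}.
\]
Under $q$, the bracket is $1/8$ and the covariance is $(3\alpha-1)/16$. Under
the mirror image, they are $-1/8$ and $(2-3\alpha)/16$. The two slopes
therefore have the signs of $3\alpha-1$ and $3\alpha-2$. They never vanish
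together, so the specification is rich.

At $\alpha=0.75$ both slopes are positive. Let $\beta$ be the larger one, and
set $d^*=0.7$ and $C(t)=5\beta t^2$. All slopes at this $\alpha$ lie in
$[0,\beta]$, so the highest utility available at policy $d$ is the larger of
\[
f_0(d)=\mu-5\beta(d-0.7)^2\qquad\text{and}\qquad
f_\beta(d)=\mu-5\beta(d-0.8)^2 .
\]
Thus slope $0$ with policy $0.7$ and slope $\beta$ with policy $0.8$ are both
optimal. Equal weights on these two pairs give the mean policy $0.75$, and
hence an equilibrium.
\end{proof}

An equilibrium of this shape already appears in Claim 2 of ES. The point of
the example is that richness does not exclude it.

\section{Analysis}

\begin{definition}
A clique is a set of nodes any two of which are linked. A DAG $R$ is perfect
if $R(i)$ is a clique for every node $i$.
\end{definition}

Both DAGs in Section 3 are perfect. The only fact about perfect DAGs that
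polarization requires is the following.

\begin{lemma}\label{clique}
If $R$ is perfect, then $p_R(x_K)=p(x_K)$ for every clique $K$. In particular,
$(p,R)$ satisfies NSQD.
\end{lemma}

\begin{proof}
Order the nodes so that parents precede children, and let $k$ be the last node
of a nonempty clique $K$. The other nodes of $K$ are parents of $k$, so
(\ref{factor}) gives
\begin{equation}
p_R(x_K\mid\text{all variables before }k)=p(x_K\mid x_{R(k)}).  \label{step}
\end{equation}
The set $R(k)$ is empty or is a clique that ends before $k$. By induction on
the position of $k$, the tuple $x_{R(k)}$ has the same distribution under
$p_R$ as under $p$. Averaging (\ref{step}) shows that $x_K$ does too. The cases
$K=\{1\}$ and $K=\{n\}$ give NSQD.
\end{proof}

\subsection{Polarization}

\begin{proposition}\label{polar}
Suppose that every DAG in $\mathcal R$ is perfect, $C$ is strictly convex and
$d^*$ is interior to $D$. Let $(\alpha,\sigma)$ be an equilibrium, and let
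$b_l$ and $b_r$ be the smallest and largest slopes of narratives at $\alpha$.
\begin{enumerate}
\item[(i)] If $b_l<0<b_r$, then $\sigma$ uses exactly two policies, and they
satisfy $d_l<d^*<d_r$. If $b_l=0<b_r$ or $b_l<0=b_r$, the same holds except
that $d_l=d^*$ or $d_r=d^*$, respectively.
\item[(ii)] Conversely, if $\sigma$ uses a policy strictly on each side of
$d^*$, then $b_l<0<b_r$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{clique}, utility is given by (\ref{f}). Each $f_b$ is strictly
concave and has derivative $b$ at $d^*$. It therefore has a unique maximizer
$d(b)$ on $D$, and $d(b)-d^*$ has the sign of $b$. Every optimal pair $(s,d)$
has $d=d(b(s))$, which proves (ii).

For (i), put $d_l=d(b_l)$ and $d_r=d(b_r)$, so that $d_l<d_r$. Since $f_b$ is
affine in $b$, the policies used by $\sigma$ maximize
$F=\max\{f_{b_l},f_{b_r}\}$. A maximizer of $F$ also maximizes whichever of
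the two functions equals $F$ at that point, so it is $d_l$ or $d_r$. At
$\alpha$ \emph{both} functions equal $F$. They have no common maximizer, so
$\alpha$ does not maximize $F$. But if $\sigma$ used only one policy, that
policy would be its mean $\alpha$. Hence $\sigma$ uses both $d_l$ and $d_r$.
\end{proof}

ES maximize separately over $d\le\alpha$ and $d\ge\alpha$. They then need
separate deviation arguments to exclude a single policy (in two cases), to
exclude a solution at the boundary $\alpha$, and to locate the two solutions
relative to $d^*$. Maximizing each $f_b$ over all of $D$ makes these arguments
unnecessary.

Suppose that $(Q,\mathcal R)$ is merely rich and that $a\to y$ is feasible, as
the proof in ES also presumes. Then a zero slope and a nonzero slope are both
available, so one of the three cases in (i) applies. There are exactly two
policies, $d_l\le d^*\le d_r$, and at least one inequality is strict. By
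Claim 1, the other need not be.

The remaining two hypotheses cannot be dropped either. If $d^*$ is an endpoint
of $D$, there is no policy on one side of it. As for strict convexity, which ES
invoke in their proof but omit from their model, take $\mu$, $Q$ and
$\mathcal R$ from Section 3 and let $\alpha=d^*=\frac12$. Then $b_r=-b_l>0$.
With the convex cost $C(t)=b_r\max\{|t|-0.1,0\}$,
\[
F(d)=\mu+b_r\min\{|d-\tfrac12|,\,0.1\}.
\]
Every distribution with mean $\frac12$ over the policies with
$|d-\frac12|\ge0.1$ then arises in equilibrium, so the number of policies is
not limited to two.

\subsection{Linear Narratives}

A DAG is \emph{linear} if it is a single chain
$a\to z_1\to\dots\to z_{m-1}\to y$. As in ES, the chains in this subsection may
be fitted to distributions that do not come from $Q$. The two results below
are proved in the Appendix and play no part in Proposition \ref{polar}.

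\begin{proposition}\label{linear}
Let $(p,R)$ be a narrative with $R$ perfect. There is a linear DAG $R'$ with
at most as many nodes as $R$, whose intermediate variables take finitely many
values (possibly more than two), and a full-support distribution $p'$ over its
variables, such that $p'(a,y)\equiv p(a,y)$ and
$p'_{R'}(y\mid a)\equiv p_R(y\mid a)$.
\end{proposition}

The chain comes directly from (\ref{step}). Start with the cliques $\{1\}$ and
$\{n\}$, and keep replacing the one that ends later with the parents of its
last node, until the union of the two is a clique. The cliques visited are the
variables of the chain.

ES go on to make each intermediate variable binary, by merging all but one of
its values (Step 3 of their proof). Merging values generally changes the
fitted belief, and no other construction can take its place.

\begin{proposition}\label{binary}
Let $\alpha=\mu=\frac12$. Every linear narrative with binary variables, of any
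length, has $|b|\le 1/e<0.37$. There is a perfect narrative with four binary
variables and $b=0.405$.
\end{proposition}

Allowing the chain a different action frequency would not help. Given the
primitive $\mu$, a nonconstant belief determines $\alpha$ through
(\ref{nsqd}).

\section{Conclusion}

The polarization argument uses causal graphs only to establish that all
narratives agree about the status quo. With a strictly convex cost, an interior
ideal point and narratives that favor each action, the rest is a comparison of
two concave functions. Whether narratives of both kinds exist must be checked
at the equilibrium action frequency, because symmetry of $Q$ does not ensure
it. Finally, chains reproduce the beliefs about consequences that perfect DAGs
generate when their variables may take many values, but a restriction to
binary chains has real content.

\section*{References}

\begin{description}
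\item Ambuehl, S., R. Bhui and H. C. Thysen (2026), ``Mental Models of Causal
Structure in Economics and Psychology,'' arXiv:2603.29070.
\item Cowell, R., P. Dawid, S. Lauritzen and D. Spiegelhalter (1999),
\emph{Probabilistic Networks and Expert Systems}, Springer.
\item Eliaz, K. and R. Spiegler (2018), ``A Model of Competing Narratives,''
arXiv:1811.04232.
\item Eliaz, K. and R. Spiegler (2020), ``A Model of Competing Narratives,''
\emph{American Economic Review} 110, 3786--3816.
\item Eliaz, K., R. Spiegler and Y. Weiss (2019), ``Cheating with (Recursive)
Models,'' arXiv:1911.01251.
\item Spiegler, R. (2016), ``Bayesian Networks and Boundedly Rational
Expectations,'' \emph{Quarterly Journal of Economics} 131, 1243--1290.
\item Spiegler, R. (2017), ``\,`Data Monkeys': A Procedural Model of
Extrapolation from Partial Statistics,'' \emph{Review of Economic Studies} 84,
1818--1841.
\end{description}

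\section*{Appendix: Proofs}

\noindent\textbf{Proof of Proposition \ref{linear}}

\noindent If $a$ and $y$ are independent under $p_R$, then by (\ref{nsqd}) the
DAG $a\to y$ suffices. Assume that they are dependent, and order the nodes as
in Lemma \ref{clique}.\medskip

\noindent\textit{Step 1: Building the chain}

\noindent The \emph{fitted chain} of random variables $z_0,\dots,z_m$ is the
distribution
\[
p(z_0)\prod_{j=1}^m p(z_j\mid z_{j-1})
=\frac{\prod_{j=1}^m p(z_{j-1},z_j)}{\prod_{j=1}^{m-1}p(z_j)} .
\]
The right-hand side shows that reversing the sequence does not change it. I
prove the following by induction on $t\ge2$.

\begin{quote}
Let $A$ and $B$ be cliques among the first $t$ nodes, with $x_A$ and $x_B$
dependent under $p_R$. Then $p_R(x_A,x_B)$ is the distribution of the endpoints
of a fitted chain $x_A=z_0,z_1,\dots,z_m=x_B$ with $m\le t-1$. Each
intermediate $z_j$ is a tuple $x_K$, where $K$ is a nonempty set of proper
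ancestors of nodes in $A\cup B$.
\end{quote}

If $A\cup B$ is a clique, Lemma \ref{clique} allows $m=1$. Suppose it is not.
Then $t\ge3$, since otherwise $A$ and $B$ would be two distinct parentless
nodes, whose variables are independent under $p_R$. The last node $k$ of
$A\cup B$ belongs to only one of the two sets, since otherwise $A\cup B$ would
lie in the clique $R(k)\cup\{k\}$. By reversibility, assume that it belongs
to $B$.

By (\ref{step}), the $p_R$-distribution of $x_B$ given $(x_A,x_{R(k)})$ is
$p(x_B\mid x_{R(k)})$. Hence $x_A$ and $x_{R(k)}$ are dependent under $p_R$, or
else $x_A$ and $x_B$ would be independent. The cliques $A$ and $R(k)$ lie among
the first $t-1$ nodes. Take the chain that the induction hypothesis supplies
for them, and append $x_B$. This completes the induction.

Now take $A=\{1\}$, $B=\{n\}$ and $t=|N|$. The resulting chain has at most
$|N|$ nodes and reproduces $p_R(y\mid a)$. None of $z_0,\dots,z_{m-1}$ contains
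$y$, because $n$ is not a proper ancestor of $1$ or of itself.\medskip

\noindent\textit{Step 2: Restoring full support}

\noindent The tuples $z_j$ may overlap, so their joint distribution may have
zeros. Two adjustments remove these zeros, and their effects on the slope
cancel.

Let $h=p(y=1\mid z_0,\dots,z_{m-1})$. Since $p$ has full support, $h$ takes
finitely many values, all in $(0,1)$. Choose $\theta<1$ so close to $1$ that
$\mu+\theta^{-m}(h-\mu)$ also lies in $(0,1)$, and make this the new
conditional probability of $y=1$. The distribution of $(a,y)$ is unchanged,
because $E(h\mid a)=\mu$. The slope of the fitted chain is multiplied by
$\theta^{-m}$.

Let $p'$ be the mixture of this new distribution, with weight $\theta$, and
the product of its $m+1$ marginals, with weight $1-\theta$. Then $p'$ has full
support and $p'(a,y)\equiv p(a,y)$. Each of the $m$ transitions now operates as
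before with probability $\theta$, and otherwise makes a fresh draw from the
marginal. A single fresh draw erases all dependence on $a$, so the slope is
multiplied by $\theta^m$ and returns to its original value. A fitted chain
preserves marginals, so (\ref{nsqd}) gives
$p'_{R'}(y\mid a)\equiv p_R(y\mid a)$. \hfill$\square$\bigskip

\noindent\textbf{Proof of Proposition \ref{binary}}

\noindent\textit{Step 1: The bound}

\noindent Let $u$ and $v$ be binary variables with cell probabilities
$p_{ij}>0$ and correlation $\rho\ge0$. Put $\delta=p_{01}+p_{10}$ and
$w=p_{00}p_{11}\le(1-\delta)^2/4$. Then
$0\le\operatorname{Cov}(u,v)=w-p_{01}p_{10}\le w$, and
\begin{align*}
\operatorname{Var}(u)\operatorname{Var}(v)
&=(p_{11}+p_{10})(p_{11}+p_{01})(p_{00}+p_{10})(p_{00}+p_{01})\\
&\ge p_{11}(p_{11}+\delta)\,p_{00}(p_{00}+\delta)=w(w+\delta).
\end{align*}
Therefore
\[
\rho\le\sqrt{\frac{w}{w+\delta}}\le\frac{1-\delta}{1+\delta}\le e^{-2\delta}.
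\]

Consider a binary chain $a=z_0\to\dots\to z_m=y$. Its slope is the product of
the link slopes $\operatorname{Cov}(z_{j-1},z_j)/\operatorname{Var}(z_{j-1})$.
Since $a$ and $y$ have equal variances, this equals the product of the link
correlations $\rho_j$. Relabel the values of $z_1,\dots,z_m$ in turn so that
every $\rho_j$ is nonnegative. This preserves $|b|$, and $z_0$ and $z_m$ remain
independent and uniform. By the union bound,
\[
\sum_j p(z_{j-1}\ne z_j)\ge p(z_0\ne z_m)=\tfrac12 .
\]
Hence $|b|=\prod_j\rho_j\le e^{-1}$.\medskip

\noindent\textit{Step 2: A perfect narrative that exceeds the bound}

\noindent Let $n=4$, and let $R$ contain every link $i\to j$ with $i<j$ except
$1\to4$. This DAG is perfect. Writing $z=(x_2,x_3)$, it induces
$p_R(y\mid a)=\sum_z p(z\mid a)\,p(y\mid z)$.

Independently of $(a,y)$, toss a coin that shows heads with probability $0.9$.
On heads, set $z=(\min\{a,y\},\max\{a,y\})$. On tails, draw $z$ uniformly from
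$\{0,1\}^2$. The resulting $p$ has full support. The difference
$p(z\mid a=1)-p(z\mid a=0)$ is $0.45$ at $z=(1,1)$, is $-0.45$ at $z=(0,0)$,
and is zero elsewhere. At these two values, $p(y=1\mid z)$ is $0.95$ and
$0.05$, respectively. Thus $b=0.45\,(0.95-0.05)=0.405$. \hfill$\square$

\end{document}
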